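\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\smax}{\sigma_{\max}}
\newtheorem{thm}{Theorem}
\newtheorem{df}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{asm}{Assumption}

\title{\Large\bf From Data Equation to Certificate: A Short Proof of the
Quantized Identification Error Bound under Robust Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a linear time-invariant (LTI) system is identified from quantized
states and inputs, robust design needs an error bound that can be computed
without the true system. Ataei, Maity, and Goswami gave such a bound for
least squares. We prove it from one identity and one triangle inequality,
and obtain a radius that is smaller by at least the condition number of the
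data matrix. The system is noise-free, and we assume robust excitation: the
smallest singular value of the quantized data matrix exceeds the accumulated
quantization error bound. This is the condition those authors describe and
use. The inequality printed in their theorem holds for all data, and an
example shows that it does not suffice. We also prove their guaranteed cost
theorem by evaluating its linear matrix inequality (LMI) at a single vector.
\end{abstract}

\section{Introduction}
A device with little computing power can send its measurements to a remote
machine for identification. If the link is narrow, the remote machine sees
only quantized data, and the model it returns is inexact. A controller
designed for that model comes with a guarantee once the model error is
bounded in terms of what was received.

Ataei, Maity, and Goswami \cite{AMG} carry out this program for
discrete-time LTI systems. Their main result \cite[Theorem~1]{AMG} bounds
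the least-squares error by a radius $\rho$ determined by the quantized data
and the quantization error bounds, whereas their earlier estimate
\cite{QSID} involved the true matrices. The proof, the only one known to us,
compares the normal equations for quantized and unquantized data. It expands
two matrix products, applies a matrix inversion identity, estimates six
perturbation terms, and controls the inverse of the unquantized Gram matrix
by a singular value perturbation inequality. A second result
\cite[Theorem~2]{AMG} turns $\rho$ into a guaranteed cost controller through
an LMI, which is a state-feedback case of the one of Massera, Terra, and
Wolf \cite[Lemma~4.5]{MTW}.

Quantized data are an instance of errors in variables. Bisoffi \emph{et al.}
\cite{BLDM} describe all systems consistent with such data under a
signal-to-noise condition. Li and Yang \cite{LY} bound the residual of the
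true system on quantized states, using a known bound on the norm of the
state matrix. Closest to our argument, Br\"andle and Allg\"ower
\cite[Eq.~(9)]{BA} multiply the data equation by a right inverse of the
measured regressor. They then solve for the true matrices and use the
Woodbury formula to obtain a linear fractional representation.

We start from the same identity as \cite{BA}, but take norms at once. The
unknown error then appears on both sides of a scalar inequality and can be
collected on the left. This device is classical in the perturbation theory
of linear equations \cite[Ch.~7]{Higham}; for least squares, see also
\cite{Wedin}. Neither ingredient is ours. Our point is that the two together
replace the whole perturbation calculation of \cite{AMG}.

The paper makes three contributions. (i) Under robust excitation, we give a
short proof of \cite[Theorem~1]{AMG}, which also yields a smaller radius.
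(ii) We verify directly that any solution of the LMI of
\cite[Theorem~2]{AMG} gives a guaranteed cost controller. (iii) We show that
the hypothesis printed in \cite[Theorem~1]{AMG} cannot be taken literally.
The proofs use only elementary properties of matrix norms and the formula
for the least-squares solution.

Section~\ref{sec:problem} fixes the setting. The error bound is proved in
Section~\ref{sec:bound} and the cost certificate in Section~\ref{sec:gcc}.
Section~\ref{sec:examples} contains two examples, and
Section~\ref{sec:conclusions} concludes.

\textit{Notations:} We write $\|\cdot\|$ for the Euclidean norm of a vector
and the Frobenius norm of a matrix, and $\|\cdot\|_2=\smax(\cdot)$ for the
spectral norm. These satisfy $\|M\|_2\le\|M\|$ and
\begin{equation}\label{eq:norms}
\|MN\|\le\|M\|_2\|N\|,\qquad \|MN\|\le\|M\|\,\|N\|_2 .
\end{equation}
We set $\smin(M)=\min_{\|v\|=1}\|M^\top v\|$. When this is positive,
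$\kappa(M)=\smax(M)/\smin(M)\ge1$ is the condition number, and the
pseudoinverse $M^\dagger=M^\top(MM^\top)^{-1}$ satisfies
\begin{equation}\label{eq:pinv}
MM^\dagger=I,\qquad \|M^\dagger\|_2=1/\smin(M).
\end{equation}
The symbol $\operatorname{col}(\cdot)$ stacks its arguments vertically.

\section{Problem Statement}\label{sec:problem}
The setting is that of \cite{AMG}. The plant is
\begin{equation}\label{eq:plant}
x_{t+1}=Ax_t+Bu_t,\qquad x_t\in\R^n,\quad u_t\in\R^m,
\end{equation}
with $G=[A,\,B]$ unknown. Only quantized samples
$\tilde x_0,\dots,\tilde x_T$ and $\tilde u_0,\dots,\tilde u_{T-1}$ are
available. From them we want an estimate of $G$, a bound on its error, and a
feedback $u_t=-Kx_t$ with a certified bound on
\[
J(x_0)=\sum_{t=0}^{\infty}\big(x_t^\top Qx_t+u_t^\top Ru_t\big),
\qquad Q\succ0,\ R\succ0 .
\]

\begin{asm}\label{asm:error}
Every sample satisfies $\|x_t-\tilde x_t\|\le\varepsilon_x$ and
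$\|u_t-\tilde u_t\|\le\varepsilon_u$. We put
$\varepsilon=(\varepsilon_x^2+\varepsilon_u^2)^{1/2}$.
\end{asm}

In \cite{AMG}, $\varepsilon_x$ and $\varepsilon_u$ are the norms of the
vectors of largest componentwise errors, so Assumption~\ref{asm:error} holds
there by definition. For an unsaturated uniform quantizer with step $q$, one
may also take $\varepsilon_x=q\sqrt n$ and $\varepsilon_u=q\sqrt m$.

\subsection{System Identification}
Let $\Psi$ and $X^+$ have columns $\operatorname{col}(x_t,u_t)$ and
$x_{t+1}$, respectively, for $0\le t<T$. Let $\tilde\Psi$ and $\tilde X^+$
be their quantized versions, and put $E_\Psi=\Psi-\tilde\Psi$ and
$E_{X^+}=X^+-\tilde X^+$. Summing squared column norms gives
\begin{equation}\label{eq:E}
\|E_\Psi\|\le\sqrt T\varepsilon,\qquad \|E_{X^+}\|\le\sqrt T\varepsilon_x ,
\end{equation}
and \eqref{eq:plant} becomes the \emph{data equation}
\begin{equation}\label{eq:data}
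G(\tilde\Psi+E_\Psi)=\tilde X^++E_{X^+}.
\end{equation}
Only \eqref{eq:E} and \eqref{eq:data} are used below, so the columns may
equally come from several trajectories. If $\smin(\tilde\Psi)>0$, the unique
minimizer of $\|\tilde X^+-\mathcal G\tilde\Psi\|$ over $\mathcal G$ is
\[
\hat G=[\hat A,\,\hat B]=\tilde X^+\tilde\Psi^\dagger .
\]
The identification error is $\Delta G=G-\hat G$.

\section{Identification Error due to Quantization}\label{sec:bound}
The radius obtained in \cite[Theorem~1]{AMG} is
\begin{equation}\label{eq:rho}
\rho=\frac{T\big(\|\hat G\|_2\Gamma_W+\Gamma_Y\big)}
{\big(\smin(\tilde\Psi)-\sqrt T\varepsilon\big)^2},
\end{equation}
where
\begin{align*}
\Gamma_W&=\frac{2\varepsilon\,\smax(\tilde\Psi)}{\sqrt T}+\varepsilon^2,\\
\Gamma_Y&=\frac{\varepsilon_x\smax(\tilde\Psi)}{\sqrt T}
+\frac{\varepsilon\,\smax(\tilde X^+)}{\sqrt T}+\varepsilon_x\varepsilon .
\end{align*}
We prove that bound together with a sharper one.

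\begin{thm}[Identification error bound]\label{thm:bound}
Let Assumption~\ref{asm:error} hold, and suppose that the data are robustly
exciting:
\begin{equation}\label{eq:RPE}
\smin(\tilde\Psi)>\sqrt T\varepsilon .
\end{equation}
Then
\begin{equation}\label{eq:main}
\|\Delta G\|\le\rho_0:=
\frac{\sqrt T\big(\varepsilon_x+\varepsilon\|\hat G\|_2\big)}
{\smin(\tilde\Psi)-\sqrt T\varepsilon}
\le\frac{\rho}{\kappa(\tilde\Psi)}\le\rho .
\end{equation}
\end{thm}

\begin{proof}
Multiplying \eqref{eq:data} on the right by $\tilde\Psi^\dagger$ gives
\begin{equation}\label{eq:identity}
\Delta G=(E_{X^+}-GE_\Psi)\tilde\Psi^\dagger .
\end{equation}
Take norms, using \eqref{eq:norms}, \eqref{eq:pinv}, \eqref{eq:E}, and
$\|G\|_2\le\|\hat G\|_2+\|\Delta G\|$:
\[
\smin(\tilde\Psi)\|\Delta G\|\le
\sqrt T\varepsilon_x+\sqrt T\varepsilon\big(\|\hat G\|_2+\|\Delta G\|\big).
\]
By \eqref{eq:RPE}, this rearranges to $\|\Delta G\|\le\rho_0$. To compare
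the radii, keep only the first terms of $\Gamma_W$ and $\Gamma_Y$ in
\eqref{eq:rho}:
\[
\rho\ge\frac{\smax(\tilde\Psi)}{\smin(\tilde\Psi)-\sqrt T\varepsilon}\,\rho_0
\ge\kappa(\tilde\Psi)\rho_0 .
\]
\end{proof}

\begin{rem}[The hypothesis]\label{rem:hyp}
The condition printed in \cite[Theorem~1]{AMG} is
\begin{equation}\label{eq:printed}
\smin(\tilde\Psi+E_\Psi)\ge\smin(\tilde\Psi)-\sqrt T\varepsilon .
\end{equation}
It holds for all data, by \eqref{eq:E} and the triangle inequality. The
intended condition is that its right side be positive, which is
\eqref{eq:RPE}. Indeed, the remark on robust persistence of excitation in
\cite{AMG} explains the hypothesis in this way, and the proof there needs
positivity when it squares and inverts \eqref{eq:printed}.
Section~\ref{sec:counter} shows that $\|\Delta G\|\le\rho$ can fail under
\eqref{eq:printed} alone.
\end{rem}

\begin{rem}[Strength of the statement]
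The bound \eqref{eq:main} is in the Frobenius norm, so it holds in the
spectral norm as well. The standing assumptions of \cite{AMG}
(controllability, excitation of the unquantized data, and bounded data) are
not invoked.
\end{rem}

\begin{rem}[Where the saving comes from]
In \cite{AMG}, $G$ is treated as the solution of a second least-squares
problem. That brings in $(\Psi\Psi^\top)^{-1}$, which must be expanded and
bounded, and which produces the squared denominator in \eqref{eq:rho}. Since
$G$ satisfies \eqref{eq:data} exactly, no unknown matrix has to be inverted.
\end{rem}

\section{Guaranteed Cost Control from the Error Bound}\label{sec:gcc}
We now pass from an error radius $r\ge0$ to a controller. The following
notion is the one used in \cite{AMG,MTW}.

\begin{df}\label{df:gcc}
The feedback $u_t=-Kx_t$ is a \emph{guaranteed cost controller} for the
radius $r$, with cost matrix $P\succ0$, if for every
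$\Delta\in\R^{n\times(n+m)}$ with $\|\Delta\|_2\le r$ the closed-loop matrix
$F=(\hat G+\Delta)\operatorname{col}(I,-K)$ satisfies
\begin{equation}\label{eq:lyap}
F^\top PF-P+Q+K^\top RK\preceq0,
\end{equation}
and $x_{t+1}=Fx_t$ is asymptotically stable with $J(x_0)\le x_0^\top Px_0$.
\end{df}

Fix a matrix $C$ with $C^\top C=\operatorname{diag}(Q,R)$. For $r=\rho$, the
next statement is \cite[Theorem~2]{AMG}.

\begin{thm}[Cost certificate]\label{thm:gcc}
Suppose that $X\succ0$, $M\in\R^{m\times n}$, and $\beta>0$ satisfy
\begin{equation}\label{eq:LMI}
L:=\begin{bmatrix}
-\beta I&0&0&rZ&0\\
*&-I&0&CZ&0\\
*&*&-X&\hat GZ&\beta I\\
*&*&*&-X&0\\
*&*&*&*&-\beta I
\end{bmatrix}\preceq0,
\end{equation}
where $Z=\operatorname{col}(X,-M)$ and $L$ is symmetric. Then $K=MX^{-1}$
gives a guaranteed cost controller for the radius $r$, with $P=X^{-1}$.
\end{thm}

\begin{proof}
Fix $\Delta$ with $\|\Delta\|_2\le r$ and $x\in\R^n$. Put
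$\xi=ZPx=\operatorname{col}(x,-Kx)$, $w=\Delta\xi$, $y=\hat G\xi+w=Fx$, and
\[
v=\operatorname{col}\big(r\xi/\beta,\ C\xi,\ Py,\ Px,\ w/\beta\big).
\]
The first three blocks of $Lv$ vanish. The last two are
\[
Z^\top\big(r^2\xi/\beta+C^\top C\xi+\hat G^\top Py\big)-x
\quad\text{and}\quad \beta Py-w .
\]
Therefore
\[
0\ge v^\top Lv=y^\top Py-x^\top Px+\|C\xi\|^2
+\frac{r^2\|\xi\|^2-\|w\|^2}{\beta}.
\]
The last term is nonnegative and $\|C\xi\|^2=x^\top(Q+K^\top RK)x$, which
proves \eqref{eq:lyap}. Summing \eqref{eq:lyap} along a trajectory gives
$J(x_0)\le x_0^\top Px_0$. As $Q\succ0$, this forces $F^tx_0\to0$ for every
$x_0$, so the closed loop is asymptotically stable.
\end{proof}

\begin{rem}
The choice of $v$ is the usual completion of squares. It does in one step
the work of the S-procedure, Schur complements, and congruence used in
\cite{AMG,MTW}. Under the hypotheses of Theorem~\ref{thm:bound}, any
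solution of \eqref{eq:LMI} with $r=\rho_0$ or $r=\rho$ certifies the true
plant.
\end{rem}

\section{Numerical Examples}\label{sec:examples}
Both examples come from one family that can be checked by hand. Take
$n=m=1$, $T=2$, $0<\theta<1$, and
\[
A=\frac{\theta}{1-\theta^2},\qquad B=\frac{-\theta^2}{1-\theta^2}.
\]
From $x_0=1$, the inputs $(u_0,u_1)=(\theta,1)$ produce
$(x_1,x_2)=(\theta,0)$. The plant is controllable, the data are bounded, and
$\det\Psi=1-\theta^2\ne0$, so all standing assumptions of \cite{AMG} hold.

The quantizer of \cite{AMG} with range $[0,2]$ and unit step is
$s\mapsto\lfloor s\rfloor$. It gives $\tilde\Psi=I$, $\tilde X^+=0$, and
$\hat G=0$. The largest errors are $\varepsilon_x=\varepsilon_u=\theta$, so
$\sqrt T\varepsilon=2\theta$, and \eqref{eq:RPE} means $\theta<1/2$. For
$\theta\ne1/2$,
\[
\|\Delta G\|=\frac{\theta\sqrt{1+\theta^2}}{1-\theta^2},\qquad
\rho=\frac{\sqrt2\,\theta(1+2\theta)}{(1-2\theta)^2}.
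\]

\subsection{Data with Robust Excitation}
For $\theta=1/4$ we have $\|\Delta G\|=\sqrt{17}/15$, $\rho_0=1/\sqrt2$, and
$\rho=3/\sqrt2$. Let $Q=R=1$ and $C=I$. The ball of radius $\rho$ about
$\hat G$ contains the unstabilizable model $[1,\,0]$, so \eqref{eq:LMI} is
infeasible for $r=\rho$. For $r=\rho_0$, it is solved by $X=\beta=1/2$ and
$M=0$, because for every $z\in\R^7$,
\begin{align*}
-z^\top Lz={}&\tfrac12(z_1-\rho_0z_6)^2+\tfrac12z_2^2
+(z_3-\tfrac12z_6)^2\\
&+z_4^2+\tfrac12(z_5-z_7)^2 .
\end{align*}
The smaller radius thus certifies $J(x_0)\le2x_0^2$, while the larger one
gives no certificate.

\subsection{Data without Robust Excitation}\label{sec:counter}
For $\theta=9/10$, condition \eqref{eq:printed} holds and \eqref{eq:RPE}
fails. Here $\|\Delta G\|>6.3$, whereas $\rho<5.6$. As $\theta\to1$, the
error tends to infinity while $\rho\to3\sqrt2$. Hence \eqref{eq:printed}
does not imply a bound by any constant multiple of $\rho$.

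\section{Conclusions}\label{sec:conclusions}
For robustly exciting quantized data from a noise-free LTI system, the error
bound of \cite{AMG} follows by multiplying the data equation by the
pseudoinverse of the quantized regressor and taking norms. The resulting
radius is smaller than the original one by at least the condition number of
that regressor. Either radius can be used in the guaranteed cost LMI, and
whenever the LMI is feasible, one test vector verifies the certificate.

\end{document}
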